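\documentclass[10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{geometry}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Mat}{\mathcal{M}}
\newcommand{\model}[1]{[\![#1]\!]}
\newcommand{\post}[1]{\textnormal{\textbf{(ESF#1)}}}
\newcommand{\Hyp}{\textnormal{\textbf{(H)}}}
\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\BPP}{\mathrm{BPP}}
\newcommand{\yes}{$\checkmark$}
\newcommand{\no}{$\times$}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}

\begin{document}

\title{A Computational Impossibility Theorem for Language-Independent Belief Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The epistemic version of Arrow's theorem proved by Mata Díaz and Pino Pérez assumes Independence of Irrelevant Alternatives, which the usual merging operators violate. In order to know what it costs to give up this postulate, we replace it by a computational requirement. Epistemic states are total preorders over valuations, presented by circuits. An operator is \emph{tractable} if it can compare two given valuations in probabilistic polynomial time. It is \emph{language independent} if it ignores the names and polarities of variables and the presence of unused ones. Assuming that some isomorphism problem, for instance code equivalence, is not in BPP, we prove that every tractable, language independent operator satisfying the Pareto condition is dictatorial. Under the same assumption, exactly two fusion operators are tractable and language independent, and both are serial dictatorships. We also give an unconditional form. With $n$ variables, Pareto and insensitivity to polarities force a dictator if each comparison is settled by fewer than $2^{n/2}$ valuations, and this bound is optimal up to a constant factor. Finally, Pareto, anonymity and tractability are incompatible if and only if $\NP\not\subseteq\BPP$.
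\end{abstract}

\noindent{\sf Keywords:} Belief merging, epistemic states, Arrow's theorem, language independence, computational complexity

\section{Introduction}

Belief merging deals with the construction of one consistent point of view out of several conflicting ones. Its logical theory \cite{KP02} is close to Social Choice Theory, and it is natural to ask whether it inherits Arrow's impossibility \cite{Ar63}. Chopra, Ghose and Meyer \cite{CGM06} showed that it does not when the sources grade the worlds on a common numerical scale. Mata Díaz and Pino Pérez \cite{MP17} showed that, for abstract epistemic states, the Standard Domain, Pareto and Independence postulates force a dictator.

The second result leaves an obvious exit. Independence forbids looking at a third world when two worlds are compared, and attractive operators, such as the sum and max operators of \cite{MP17}, do not satisfy it. Our goal is to find out whether this exit can be used. Merging differs here from an ordinary election: $n$ propositional variables give $2^n$ alternatives, so a source cannot list its preorder and has to describe it. The following example shows the difficulty.

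\begin{example}
Two diagnostic programs grade the possible configurations of a device, a lower grade meaning a more plausible configuration. Their scales are unrelated. The first gives $w$ and $w'$ the grades $1$ and $2$, and the second gives them $30$ and $10$. Addition favors $w'$, but it favors $w$ if the first program multiplies all its grades by $100$. We could replace each grade by its position among the grades that the program attains, but this position is hard to compute. We could calibrate both programs against the configuration where all variables are false, but then the result depends on whether a variable means ``open'' or ``closed''. We could also always follow the first program.
\end{example}

Our main theorem says that one of these three defects is unavoidable. We consider operators on total preorders presented by circuits, and we assume that some isomorphism problem, such as code equivalence, has no probabilistic polynomial-time algorithm. Then \emph{an operator satisfying the Pareto condition is intractable, or depends on the language, or has a dictator}. Independence is not assumed. Tractability only asks that the group can compare two given worlds, as each source can.

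The same assumption yields three further results about language independent operators. If each source also supplies its beliefs explicitly, tractability and Pareto still give one agent control over all the worlds that nobody believes possible. In the presence of the merging postulate \post{7}, Independence is \emph{equivalent} to tractability. And exactly two fusion operators are tractable.

We also prove an unconditional theorem. Under Pareto and invariance by changes of polarity, Arrow's conclusion persists even if each comparison may rest on any set of fewer than $2^{n/2}$ worlds, chosen according to the profile. The bound is optimal up to a constant factor. Lastly, with no assumption on the language, we show that a tractable anonymous operator satisfying Pareto exists exactly when $\NP\subseteq\BPP$.

Several lines of work are related to ours. Campbell and Kelly \cite{CK00} and Fleurbaey, Suzumura and Tadenuma \cite{FST05} weaken Independence by allowing limited information about other alternatives. The complexity of particular rules over propositional domains is studied in \cite{KLM04,La04}, and language independence in belief change by Marquis and Schwind \cite{MS14}. Bartholdi, Tovey and Trick \cite{BTT89} derive intractability from axioms, through a characterization of one rule, that of Kemeny. Mihara \cite{Mi97} obtains a dictator in infinite societies from computability, while keeping Independence. We know of no earlier theorem in which efficient computability takes the place of Independence.

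Technically, the closest results are the analogues of Rice's theorem for circuits. Borchert and Stephan \cite{BS00} (see also \cite{HR00}) prove the hardness of nontrivial properties that depend only on the number of solutions. Impagliazzo et al.\ \cite{IKKMR17} turn sensitive properties of circuits into satisfiability algorithms. We borrow the binary search of the former and the use of sensitivity of the latter. However, language independence provides only $2^nn!$ symmetries of the worlds instead of $(2^n)!$, and the two worlds being compared break even these. We overcome the second obstacle with the Pareto condition, and the first by making the operator compute canonical forms.

The paper has the following plan. Section~\ref{prelim} fixes the notation and Section~\ref{operators} gives the postulates. Section~\ref{imposs} contains the impossibility results. Section~\ref{examples} tests their hypotheses on concrete operators, and Section~\ref{final} closes with some remarks. All proofs are in Appendix~\ref{proofs}.

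\section{Preliminaries}\label{prelim}

If $\succeq$ is a total preorder, $\succ$ is its strict part and $\simeq$ its indifference. We read $w\succ w'$ as ``$w$ is more plausible than $w'$''. The \emph{comparison} of $w$ and $w'$ is the information of which of $w\succ w'$, $w\simeq w'$, $w'\succ w$ holds.

A \emph{vocabulary} $P$ is a nonempty finite set of variables from a fixed countable list. Its \emph{worlds} are the elements of $\W_P=\{0,1\}^P$. We write $\oplus$ for coordinatewise addition modulo $2$, $\bar w$ for the complement of a string $w$, and $\model\varphi$ for the set of models of a formula.

We work in the concrete epistemic spaces of \cite[Section 5]{MP17}. An \emph{epistemic state} over $P$ is a total preorder $\succeq$ on $\W_P$, and its \emph{beliefs} $B(\succeq)$ are a formula whose models are the maximal worlds. Agents are natural numbers and a \emph{society} $N$ is a nonempty finite set of agents. An \emph{$N$-profile} is a family $\Phi=(\succeq_i)_{i\in N}$ of states over one vocabulary.

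\begin{definition}[Presentation]
A real function $\kappa$ on $\W_P$ \emph{ranks} a state $\succeq$ if $w\succeq w'$ is equivalent to $\kappa(w)\le\kappa(w')$. A \emph{presentation} of $\succeq$ is a Boolean circuit computing, in binary, a function $\kappa:\W_P\to\mathbb N$ that ranks it. It is \emph{normalized} if $\kappa$ takes the value $0$.
\end{definition}

Thus a profile is described by giving each world a \emph{rank vector} in $\mathbb N^N$. In a normalized presentation the beliefs are explicit: their models are the worlds of rank $0$.

We use Arrow's theorem \cite{Ar63} in its usual form. Take a finite society, a finite set of at least three alternatives, and a map from all profiles of total preorders (or from all profiles of linear orders) to total preorders. Suppose that the map preserves unanimous strict preferences, and that each collective comparison depends only on the individual comparisons of the same pair. Then there is an agent whose strict preferences are always preserved.

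BPP is the class of problems decidable in probabilistic polynomial time with bounded error. We say that a problem \emph{reduces} to another if it is in BPP with the second as an oracle. The class BPP is closed under these reductions.

\begin{definition}[Isomorphism problem]
An \emph{isomorphism problem} is given by sets $X_r\subseteq\{0,1\}^{\ell(r)}$, with $\ell$ a polynomial, and actions $(\sigma,z)\mapsto\sigma\cdot z$ of the symmetric groups $S_r$ on them. Membership and action must be computable in time polynomial in $r$. An instance of size $r$ asks whether two elements of $X_r$ lie in the same orbit.
\end{definition}

Graph isomorphism is an example. So is \emph{code equivalence}, where $X_r$ consists of the subspaces of $\mathbb F_2^r$, written in reduced echelon form, and $S_r$ permutes the coordinates. Our complexity assumption is the following.

\begin{description}
\item[(H)] Some isomorphism problem is not in BPP.
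\end{description}

Code equivalence is at least as hard as graph isomorphism \cite{PR97}, and problems of this family serve as hardness assumptions in cryptography (see the survey \cite{HMSW26}). Clearly \Hyp\ implies $\NP\not\subseteq\BPP$.

A \emph{detector of width $m$} is a procedure which, given a circuit with $m$ inputs, answers no if it has no solution and yes if it has exactly one. Valiant and Vazirani \cite{VV86} showed that adding random parity constraints to a satisfiable circuit leaves exactly one solution with probability $\Omega(1/m)$. Hence $O(m)$ calls to a detector decide, with bounded error, the satisfiability of any circuit with $m$ inputs. In particular, a detector of width $r^2$ decides the instances $(z,z')$ of size $r$ of an isomorphism problem: use the circuit that accepts the matrices of the permutations $\sigma$ with $\sigma\cdot z=z'$.

\section{Fusion operators over varying vocabularies}\label{operators}

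\subsection{Postulates}

\begin{definition}[Operator]
An \emph{operator} $\nabla$ maps a profile $\Phi$ and a constraint $E$, which is a state over the same vocabulary, to a state $\nabla(\Phi,E)$ such that
\[
\model{B(\nabla(\Phi,E))}=\max\big(\model{B(E)},\succeq_\Phi\big)
\]
for some assignment $\Phi\mapsto{\succeq_\Phi}$ of total preorders. We require that $\succeq_\Phi$ depend only on the list of the states of $\Phi$ in increasing order of agents, and that ${\succeq_\Phi}={\succeq_i}$ when $i$ is the only agent.
\end{definition}

By the representation theorem \cite[Theorem 1]{MP17}, an operator is a family of structure preserving ES basic fusion operators, one for each vocabulary. Every such assignment comes from an operator, and we identify operators with the same assignment. Note that the result depends on the states and not on their presentations.

We state the postulates of \cite{MP17} in the equivalent semantic forms proved there. Below, $\Phi_1$ and $\Phi_2$ are the restrictions of $\Phi$ to the two parts of a partition of its society.

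\begin{description}
\item[(ESF7)] If $w\succeq_{\Phi_1}w'$ and $w\succeq_{\Phi_2}w'$, then $w\succeq_\Phi w'$.
\item[(ESF8)] If $w\succeq_{\Phi_1}w'$ and $w\succ_{\Phi_2}w'$, then $w\succ_\Phi w'$.
\item[(ESF-P)] If $w\succ_iw'$ for every agent $i$, then $w\succ_\Phi w'$.
\item[(ESF-I)] If each agent compares $w$ and $w'$ in the same way in two $N$-profiles $\Phi$ and $\Phi'$, then so do $\succeq_\Phi$ and $\succeq_{\Phi'}$.
\item[(ESF-D)] Every society $N$ has a \emph{dictator}: an agent $d$ such that $w\succ_dw'$ implies $w\succ_\Phi w'$, for all $N$-profiles over all vocabularies.
\end{description}

The last three are Pareto, Independence and Dictatorship. A \emph{fusion operator} is an operator satisfying \post{7} and \post{8}; the other fusion postulates of \cite{MP17} then hold automatically. By induction on the society, \post{8} implies \post{-P}, and \post{7} implies that unanimous indifference is preserved.

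\subsection{Language independence and tractability}

Let $\iota:P\to P'$ be an injection of vocabularies and let $t\in\W_P$. The surjection $\rho:\W_{P'}\to\W_P$ given by $\rho(w)=(w\circ\iota)\oplus t$ is called a \emph{renaming}. It corresponds to substituting literals on distinct variables for the variables of $P$. The maps $w\mapsto w\oplus t$ are called \emph{flips}. For a state $\succeq$ over $P$ we put $w\succeq^\rho w'$ iff $\rho(w)\succeq\rho(w')$, and we define $\Phi^\rho$ agent by agent.

Let $\Comp(\nabla,N)$ be the following problem: given presentations of the states of an $N$-profile $\Phi$ and two worlds $w,w'$, decide whether $w\succeq_\Phi w'$. Our two new postulates are \emph{Language Independence} and \emph{Tractability}.

\begin{description}
\item[(ESF-L)] ${\succeq_{\Phi^\rho}}=(\succeq_\Phi)^\rho$ for every renaming $\rho$.
\item[(ESF-T)] $\Comp(\nabla,N)$ is in BPP for every society $N$.
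\end{description}

\post{-L} says that nothing changes if we rename a variable, replace it by its negation, or add a variable that no source mentions.

\post{-T} concerns only constraints with two given models, and the running time may depend arbitrarily on the society. It does not ask for efficient inference, which is already out of reach for a single source.

\begin{proposition}\label{IT}
\post{-L} and \post{-I} imply \post{-T}.
\end{proposition}

In some complementary results we also use \emph{Anonymity} and \emph{Neutrality}.

\begin{description}
\item[(ESF-A)] $\succeq_\Phi$ is unchanged when the states are permuted among the agents.
\item[(ESF-N)] ${\succeq_{\Phi^\rho}}=(\succeq_\Phi)^\rho$ for every bijection $\rho$ of $\W_P$.
\end{description}

\section{Impossibility without Independence}\label{imposs}

\subsection{The information needed to avoid a dictator}

\begin{definition}[Certificate]
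A \emph{certificate} for $(\Phi,w,w')$ is a set $Q$ of worlds, containing $w$ and $w'$, such that all profiles of the same society and vocabulary whose restriction to $Q$ is that of $\Phi$ give the same merged comparison of $w$ and $w'$.
\end{definition}

Independence says that $\{w,w'\}$ is always a certificate. More generally, if a deterministic procedure finds the merged comparison by asking the agents to compare worlds, then the worlds that it mentions form a certificate together with $w$ and $w'$.

\begin{theorem}[Impossibility for small certificates]\label{cert}
Fix a vocabulary of $n\ge2$ variables and a society $N$. Consider assignments on their profiles which satisfy \post{-P} and commute with flips.
\begin{enumerate}
\item[(i)] If every $(\Phi,w,w')$ has a certificate of fewer than $2^{n/2}$ worlds, the assignment has a dictator.
\item[(ii)] If $|N|\ge2$, some such assignment has no dictator and has certificates of at most $3\cdot2^{\lceil n/2\rceil}+2$ worlds.
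\end{enumerate}
\end{theorem}

This theorem does not bound the running time of an algorithm that reads the presentations. Indeed, a circuit can reveal more than can be learned by evaluating it \cite{BGI12}. The next subsection gives the tools for dealing with arbitrary algorithms.

\subsection{Hidden worlds and canonical forms}\label{tools}

Fix $r\ge2$ and put $m=r^2$. The procedures below are uniform in $r$, and ``polynomial'' refers to $r$ and to the size of the circuits involved.

For $s\in\{0,1\}^m$ let $c(s)=s\bar s\in\{0,1\}^{2m}$, and let $e=c(0^m)$. Let $\tau_s$ exchange the coordinates $k$ and $m+k$ whenever $s_k=1$. Then $\tau_s$ is an involution that exchanges $e$ and $c(s)$.

Let $\Mat$ be the set of Boolean matrices with $r$ rows, each row consisting of $r$ blocks of length $2m$. Let $R\subseteq\Mat$ be the set of matrices having two equal rows. Let $D_s$ be the matrix whose row $i$ is $c(s)$ on block $i$ and zero elsewhere, and put $D=D_{0^m}$.

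Fix a society $N$ and a vocabulary $P_0$. We add fresh variables, so that a world becomes a triple $(p,M,a)$. Here $p\in\W_{P_0}$, $M\in\Mat$, and the \emph{tag} $a$ consists of four blocks of length $2m$. For $1\le j\le4$, let $\nu_j$ be the tag which is $e$ on block $j$ and zero elsewhere.

\begin{definition}[Tagged profile]
Let $\beta:\W_{P_0}\times\Mat\to\mathbb N^N$ be given by a circuit, and let each of $h_1,\dots,h_4$ be a rank vector or the blank symbol $*$. In the \emph{tagged profile} $[\beta;h_1,h_2,h_3,h_4]$, the world $(p,M,a)$ has rank vector $h_j$ if $a=\nu_j$ and $h_j\ne *$. Otherwise it has rank vector $\beta(p,M)$.
\end{definition}

The first tool says that an operator can notice the tagged worlds from afar only by solving satisfiability.

\begin{proposition}[Hiding lemma]\label{hide}
Let $\nabla$ satisfy \post{-L}. Let $\Theta$ be a tagged profile, and obtain $\Theta'$ from it by making $h_j$ blank. Let $w,w'$ be worlds whose tags are zero on block $j$. If $\succeq_\Theta$ and $\succeq_{\Theta'}$ compare $w$ and $w'$ differently, these data give a polynomial-time detector of width $m$ with oracle $\Comp(\nabla,N)$.
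\end{proposition}

The second tool deals with an operator that notices only large changes.

\begin{proposition}[Canonical form lemma]\label{canon}
Fix an isomorphism problem. Let $g$ be a function on the subsets of $\Mat$ which is invariant under permutations of rows and of columns. Suppose that $g$ is available as an oracle on subsets given by circuits.
\begin{enumerate}
\item[(i)] If $g(R\oplus D)\ne g(\emptyset)$, there is a polynomial-time detector of width $m$.
\item[(ii)] If $g(R)\ne g(\Mat)$, then from $z\in X_r$ one can compute in polynomial time an element of its orbit that depends only on the orbit.
\end{enumerate}
In both cases the instances of size $r$ can be decided in probabilistic polynomial time with oracle $g$.
\end{proposition}

\subsection{Impossibility results}

A society without a dictator provides a function $g$ with $g(\emptyset)\ne g(\Mat)$. The Pareto condition and the hiding lemma then link $g(R\oplus D)$ to $g(R)$, so that Proposition~\ref{canon} applies. This gives our main result.

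\begin{theorem}[Main impossibility theorem]\label{main}
Let $\nabla$ be an operator satisfying \post{-P} and \post{-L}. If a society $N$ has no dictator, every isomorphism problem reduces to $\Comp(\nabla,N)$. Consequently, under \Hyp, every operator satisfying \post{-P}, \post{-L} and \post{-T} satisfies \post{-D}.
\end{theorem}

One might suspect that the difficulty lies in finding the beliefs of each source. The next theorem shows that making them explicit helps only for worlds that some source already believes possible.

\begin{theorem}[Explicit beliefs]\label{explicit}
Assume \Hyp. Let $\nabla$ satisfy \post{-P} and \post{-L}, and suppose that $\Comp(\nabla,N)$ is solvable in probabilistic polynomial time on normalized presentations. Then there is $d\in N$ such that, for every $N$-profile $\Phi$ and every constraint $E$,
\[
B(\nabla(\Phi,E))\ \vdash\ B(\nabla(\succeq_d,E))\vee\bigvee_{i\in N}B(\succeq_i).
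\]
\end{theorem}

For fusion operators, and also for the quasifusion operators of \cite{MP17}, Proposition~\ref{IT} has a converse.

\begin{theorem}[Independence as tractability]\label{equiv}
Assume \Hyp. An operator satisfying \post{7} and \post{-L} satisfies \post{-T} if and only if it satisfies \post{-I}.
\end{theorem}

The \emph{serial dictatorship} $\nabla^\uparrow$ compares two worlds as the least agent who is not indifferent between them does, and ties them if there is no such agent. The operator $\nabla^\downarrow$ uses the greatest such agent.

\begin{corollary}\label{two}
Assume \Hyp. The fusion operators satisfying \post{-L} and \post{-T} are exactly $\nabla^\uparrow$ and $\nabla^\downarrow$.
\end{corollary}

With Anonymity or Neutrality we can identify the exact complexity assumption. Statement (ii) below makes no assumption about the language. For statement (iii) we combine the proof of Theorem~\ref{main} with the counting argument of \cite{BS00}.

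\begin{theorem}\label{np}
The following statements are equivalent:
\begin{enumerate}
\item[(i)] $\NP\not\subseteq\BPP$.
\item[(ii)] No operator satisfies \post{-P}, \post{-A} and \post{-T}.
\item[(iii)] Every operator satisfying \post{-P}, \post{-L}, \post{-N} and \post{-T} satisfies \post{-D}.
\end{enumerate}
\end{theorem}

In particular, the impossibility asserted in Theorem~\ref{main} implies $\NP\not\subseteq\BPP$. It cannot be proved without assumptions unless these classes are separated.

\section{Concrete examples of operators}\label{examples}

\subsection{Some classes of operators}

A \emph{score} $u(\succeq,w)$ takes values in an ordered abelian group and is nondecreasing along $\succeq$. It orders the worlds by $\sum_iu(\succeq_i,w)$, larger sums being more plausible. We consider four operators of this kind and one of another kind.

\begin{description}
\item[Sum operator $\nabla^\Sigma$ \cite{MP17}.] The score is the number of indifference classes strictly below $w$.
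\item[Reference operator $\nabla^{\rm ref}$.] The score is the $0$--$1$ vector, indexed by the worlds $z$ in lexicographic order, which records whether $w\succeq z$. Vectors are compared lexicographically.
\item[Calibrated operator $\nabla^0$.] The score is $1$ if $w\succeq0\cdots0$ and $0$ otherwise. Ties are broken by $\nabla^\uparrow$.
\item[Belief counting operator $\nabla^{\rm bel}$.] The score is $1$ if $w\models B(\succeq)$ and $0$ otherwise. Ties are broken by $\nabla^\uparrow$.
\item[Antipodal operator $\nabla^{\rm ant}$.] The group follows the agent $\min N$. If $|N|\ge2$, ties are broken in favor of the worlds $w$ with $w\succ_{\max N}\bar w$.
\end{description}

\subsection{Behavior of the examples}

\begin{proposition}\label{tableprop}
These operators have the properties shown in Table~\ref{tab}. The negative entries for \post{-T} assume $\NP\not\subseteq\BPP$.
\end{proposition}

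\begin{table}[h]
\centering
\caption{Postulates satisfied by the examples}\label{tab}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lccccccc}
\hline
Operator & Fusion & \post{-P} & \post{-L} & \post{-T} & \post{-I} & \post{-A} & \post{-D}\\
\hline
$\nabla^\uparrow,\nabla^\downarrow$ & \yes&\yes&\yes&\yes&\yes&\no&\yes\\
$\nabla^\Sigma$ & \yes&\yes&\yes&\no&\no&\yes&\no\\
$\nabla^{\rm ref}$ & \yes&\yes&\no&\no&\no&\yes&\no\\
$\nabla^0$ & \yes&\yes&\no&\yes&\no&\no&\no\\
$\nabla^{\rm bel}$ & \yes&\yes&\yes&\no&\no&\no&\no\\
$\nabla^{\rm ant}$ & \no&\yes&\yes&\yes&\no&\no&\yes\\
\hline
\end{tabular}
\end{table}

None of the three postulates in Theorem~\ref{main} can be dropped. This is shown by $\nabla^\Sigma$ for \post{-T} and by $\nabla^0$ for \post{-L}. For \post{-P}, take the operator that ties all worlds whenever $|N|\ge2$.

The operator $\nabla^{\rm ant}$ shows that these three postulates do not imply Independence. Thus Theorem~\ref{main} covers operators outside the scope of the impossibility theorem of \cite{MP17}. The operator $\nabla^{\rm bel}$ is polynomial on normalized presentations, so the last disjunction in Theorem~\ref{explicit} is needed.

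Operators that are both anonymous and neutral, like the sum and max operators of \cite{MP17}, have to solve counting problems.

\begin{proposition}\label{pp}
If $\nabla$ satisfies \post{-P}, \post{-A} and \post{-N}, then $\Comp(\nabla,\{1,2\})$ is \textnormal{PP}-hard under many-one reductions. For one such operator it is in \textnormal{PP}.
\end{proposition}

\section{Final remarks and perspectives}\label{final}

Independence is usually discussed as a principle that one may accept or reject. For language independent merging of succinct preorders, and under \Hyp, rejecting it gives no efficient way of avoiding a dictator while keeping Pareto (Theorem~\ref{main}). For fusion operators it is then the same requirement as tractability (Theorem~\ref{equiv}).

Our results are worst-case statements about the space of all total preorders. They do not apply to belief bases ordered by a fixed distance. Nor do they apply when the numerical ranks are part of the state, since addition of ranks is then efficient, anonymous and language independent. This gives a computational reason for requiring a common scale as in \cite{CGM06}.

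We have not determined the weakest assumption for Theorem~\ref{main}: \Hyp\ is sufficient and $\NP\not\subseteq\BPP$ is necessary. It would be interesting to know whether the latter suffices. Another question is whether invariance under permutations of variables, which Theorem~\ref{cert} does not use, can be dispensed with.

\appendix
\section{Proofs}\label{proofs}

\pf{Proposition \ref{IT}}
Let $w$ and $w'$ differ on a variable $q$, and let $\rho$ be the restriction of worlds to $\{q\}$. Let $\Psi$ be the profile over $\{q\}$ in which each agent compares $\rho(w)$ and $\rho(w')$ as it compares $w$ and $w'$ in $\Phi$. By \post{-I}, $\Phi$ and $\Psi^\rho$ give the same comparison of $w$ and $w'$. By \post{-L}, this is the comparison of $\rho(w)$ and $\rho(w')$ in $\succeq_\Psi$, and the name of $q$ is irrelevant. There are only $3^{|N|}$ profiles over one variable, so a finite table gives the answer.\qed

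\pf{Theorem \ref{cert}}
(i) We combine the translation of certificates, familiar from query complexity (see \cite{SYZ04}), with the neutrality step of proofs of Arrow's theorem (see \cite{Ge05}). Let $x\ne y$, and let $\Phi,\Phi'$ be profiles such that, for each $i$,
\[
x\succ_iy\ \Rightarrow\ x\succ_i'y\qquad\text{and}\qquad y\succeq_ix\ \Rightarrow\ y\succ_i'x.
\]
We claim that $x\succeq_{\Phi'}y$ implies $x\succ_\Phi y$.

Suppose instead that $x\succeq_{\Phi'}y$ and $y\succeq_\Phi x$. Take certificates $Q$ for $(\Phi,x,y)$ and $Q'$ for $(\Phi',x,y)$, with $|Q||Q'|<2^n$. Some world $t$ lies outside $Q\oplus Q'$, so $Q$ and $Q'\oplus t$ are disjoint. Let $\Phi''$ be the flip of $\Phi'$ by $t$, and put $x'=x\oplus t$ and $y'=y\oplus t$. Then $x'\succeq_{\Phi''}y'$, with certificate $Q'\oplus t$.

Rank the states of $\Phi$ by integer functions $\kappa_i$. Rank those of $\Phi''$ by real functions $\lambda_i$ with
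\[
\lambda_i(x')=\kappa_i(x)+\tfrac13,\qquad \lambda_i(y')=\kappa_i(y)-\tfrac13.
\]
This is possible because the first number is smaller than the second if $x\succ_iy$, and larger otherwise. Let $\Psi$ be ranked by $\kappa_i$ on $Q$ and by $\lambda_i$ elsewhere. The two certificates and \post{-P} give
\[
y\succeq_\Psi x\succ_\Psi x'\succeq_\Psi y'\succ_\Psi y,
\]
a contradiction. This proves the claim.

Applied to profiles of linear orders, the claim shows that there are no ties and that Independence holds. Arrow's theorem gives a dictator $d$ for these profiles. Now let $\Phi$ be arbitrary and $x\succ_dy$. Take a profile $\Phi'$ of linear orders related to $\Phi$ as in the claim. Then $x\succ_{\Phi'}y$, hence $x\succ_\Phi y$.

(ii) We use strict saddle points, which are known to require few inspections \cite{BCF91}. Split the variables into two groups, so that the worlds form an array with $2^{\lfloor n/2\rfloor}$ rows and $2^{\lceil n/2\rceil}$ columns. Flips permute the rows and the columns. A \emph{saddle} of a state is a world strictly above all others in its row and strictly below all others in its column. Call two of the agents $1$ and $2$. Put ${\succeq_\Phi}={\succeq_1}$ if $\succeq_1$ has a saddle, and ${\succeq_\Phi}={\succeq_2}$ otherwise. This assignment satisfies \post{-P} and commutes with flips. It has no dictator, since both cases occur with a state $\succeq_1$ that has strict preferences.

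Besides $w$ and $w'$, a certificate only needs to establish which case holds. If there is a saddle, its row and column suffice. Otherwise choose a maximal world in each row and a minimal world in each column. A world chosen for both its row and its column is tied with another world of that row or column; add one such world. The resulting set has at most $3\cdot2^{\lceil n/2\rceil}$ elements.

Suppose that $\succeq'$ agrees with $\succeq_1$ on this set and has a saddle $z$. Let $a$ and $b$ be the worlds chosen for the row and the column of $z$. From $a\succeq_1z\succeq_1b$ we get $a\succeq'b$. Also $b\succeq'z\succeq'a$, so the three are tied in $\succeq'$. As $z$ is a saddle, $a=z=b$. The world added for $z$ now contradicts that $z$ is a saddle.\qed

\pf{Proposition \ref{hide}}
Given a circuit $C$ with $m$ inputs, modify $\Theta'$ as follows. Give the rank vector $h_j$ to every world whose tag is $c(s)$ on block $j$ and zero elsewhere, for a solution $s$ of $C$. Since $s$ can be read from the tag, a presentation of the resulting profile $\Theta_C$ can be built in polynomial time.

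If $C$ has no solution, $\Theta_C=\Theta'$. If $s$ is its only solution, $\Theta_C=\Theta^\rho$, where $\rho$ applies $\tau_s$ to block $j$ of the tag. This renaming fixes $w$ and $w'$, so by \post{-L} they compare in $\Theta_C$ as they do in $\Theta$. The detector answers yes iff their comparisons in $\Theta_C$ and $\Theta'$ differ.\qed

\pf{Proposition \ref{canon}}
(i) Given $C$, let $Y_C$ be the union of the sets $R\oplus D_s$ over the solutions $s$ of $C$. A matrix belongs to $R\oplus D_s$ iff, for some $i\ne j$, the sum of its rows $i$ and $j$ is $c(s)$ on blocks $i$ and $j$ and zero elsewhere. Each pair of rows thus determines at most one candidate $s$. Hence a circuit for $Y_C$ can be built in polynomial time.

If $C$ has no solution, $Y_C=\emptyset$. If $s$ is its only solution, $Y_C=R\oplus D_s$. Applying $\tau_s$ in every block of columns preserves $R$ and sends $D$ to $D_s$. So in this case $g(Y_C)=g(R\oplus D)\ne g(\emptyset)$, and we have a detector.

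(ii) For $M\notin R$, let $\pi_M\in S_r$ send $i$ to the position of row $i$ in the lexicographic order of the rows. If $M^\sigma$ is the matrix whose row $i$ is row $\sigma(i)$ of $M$, then $\pi_{M^\sigma}=\pi_M\sigma$. Read the elements of $X_r$ as integers below $2^\ell$, where $\ell=\ell(r)$. For $z\in X_r$ and $0\le t\le2^\ell$ put
\[
Y(z,t)=R\cup\{M\notin R:\ \pi_M\cdot z<t\}.
\]
A circuit for this set can be built in polynomial time. We have $M\in Y(\sigma\cdot z,t)$ iff $M^\sigma\in Y(z,t)$. Therefore the function $t\mapsto g(Y(z,t))$ depends only on the orbit of $z$.

Its values at $0$ and $2^\ell$ are $g(R)$ and $g(\Mat)$, which differ. Run a binary search, keeping the value $g(R)$ at the left end of the interval and a different value at the right end. After $\ell$ steps it finds $t(z)$ with
\[
g\big(Y(z,t(z))\big)\ne g\big(Y(z,t(z)+1)\big).
\]
The search sees only the values of this function, so $t(z)$ depends only on the orbit. The two sets displayed are different, so $t(z)=\pi_M\cdot z$ for some $M$. Thus $t(z)$ lies in the orbit of $z$, and $z,z'$ are in the same orbit iff $t(z)=t(z')$.\qed

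\pf{Theorem \ref{main}}
Since $N$ has no dictator, for each $d\in N$ there are a profile $\Phi$ and worlds $x,y$ with
\begin{equation}\label{witness}
x\succ_dy\qquad\text{and}\qquad y\succeq_\Phi x.
\end{equation}
By \post{-L} we may take all these witnesses over one vocabulary $P_0$. For each of them fix rank vectors $\kappa:\W_{P_0}\to\mathbb N^N$ whose entries are multiples of $10$, all entries of $\kappa(y)$ being positive. These finitely many data are built into the reduction.

Consider an instance of size $r\ge2$ of an isomorphism problem, and use the notation of Section~\ref{tools}. Below, ``by hiding'' means that a merged comparison is unchanged when some $h_j$ is made blank, the tags of both worlds being zero on block $j$. There will be a number of such claims bounded independently of $r$, all about explicit profiles of polynomial size. The reduction checks each of them with its oracle. If one fails, Proposition~\ref{hide} gives a detector of width $r^2$, which decides the instance. We may therefore suppose that they all hold.

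\smallskip\noindent\emph{Step 1: a dictator on the constant background.}
Fix $p\in\W_{P_0}$ and put $v_j=(p,0,\nu_j)$. For each $N$-profile $\Lambda$ of total preorders on $\{1,2,3\}$, choose rank vectors $h_1,h_2,h_3\in\{1,2,3\}^N$ describing it. Let $f(\Lambda)$ be the merged order of $v_1,v_2,v_3$ in $[0;h_1,h_2,h_3,*]$.

The map $f$ satisfies Pareto. By hiding, the comparison of $v_1$ and $v_2$ is the one they have in $[0;h_1,h_2,*,*]$. As a family of preorders, this profile depends only on the restriction of $\Lambda$ to $\{1,2\}$. The same holds for the other two pairs, so $f$ satisfies Independence. By Arrow's theorem $f$ has a dictator $d$, which the reduction reads from the table of $f$. Hence, for all vectors $h,h'$ with positive entries,
\begin{equation}\label{flat}
h(d)<h'(d)\quad\Longrightarrow\quad v_1\succ v_2\ \text{ in }[0;h,h',*,*].
\end{equation}
These profiles do not depend on the variables of $P_0$. So by \post{-L}, \eqref{flat} holds for every choice of $p$.

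\smallskip\noindent\emph{Step 2: an invariant function.}
Take the witness $\Phi,x,y,\kappa$ for this agent $d$, and put
\[
\alpha=\kappa(x)+2,\qquad\gamma=\kappa(y)-2,
\]
entry by entry. Both vectors are positive, and $\alpha(d)<\gamma(d)$. For $Y\subseteq\Mat$, let $\beta_Y(p,M)$ be $\kappa(p)$ if $M\in Y$ and the zero vector otherwise. Put
\[
\Theta(Y)=[\beta_Y;\alpha,\gamma,*,*],\qquad u_j^M=(x,M,\nu_j).
\]
Let $g(Y)=1$ if $u_1^0\succ u_2^0$ in $\Theta(Y)$, and $g(Y)=0$ otherwise. The oracle computes $g$ on sets given by circuits. Permutations of rows and of columns are renamings that fix $u_1^0$ and $u_2^0$, so $g$ is invariant under them. By \eqref{flat}, $g(\emptyset)=1$.

Next we show that $g(\Mat)=0$. The profile $[\beta_\Mat;*,*,*,*]$ is $\Phi$ with unused variables added. By \eqref{witness} and \post{-L}, it gives $(y,0,0)\succeq(x,0,0)$. By hiding, applied twice, so does $\Theta(\Mat)$. In every entry $\gamma<\kappa(y)$ and $\kappa(x)<\alpha$. Thus \post{-P} yields
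\[
u_2^0\succ(y,0,0)\succeq(x,0,0)\succ u_1^0\quad\text{in }\Theta(\Mat).
\]

\smallskip\noindent\emph{Step 3: if $g(R\oplus D)=1$, then $g(R)=1$.}
Suppose that $g(R\oplus D)=1$ and $g(R)=0$. Applying the flip $M\mapsto M\oplus D$ to the first equality gives
\begin{equation}\label{first}
u_1^D\succ u_2^D\quad\text{in }[\beta_R;\alpha,\gamma,*,*].
\end{equation}
In the second, exchange the tag blocks $1,2$ with the blocks $3,4$. This gives $u_4^0\succeq u_3^0$ in $[\beta_R;*,*,\alpha,\gamma]$. Modulo $10$, the entries of $\beta_R$, $\alpha$ and $\gamma$ are $0$, $2$ and $8$. Hence replacing $\alpha$ by $\alpha-1$ and $\gamma$ by $\gamma+1$ changes no agent's preorder, and
\begin{equation}\label{second}
u_4^0\succeq u_3^0\quad\text{in }[\beta_R;*,*,\alpha-1,\gamma+1].
\end{equation}
Now consider $[\beta_R;\alpha,\gamma,\alpha-1,\gamma+1]$. By hiding, applied twice to each pair, the comparisons \eqref{first} and \eqref{second} both hold in this profile. By \post{-P}, so do $u_3^0\succ u_1^D$ and $u_2^D\succ u_4^0$. We obtain the cycle
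\[
u_1^D\succ u_2^D\succ u_4^0\succeq u_3^0\succ u_1^D,
\]
which is impossible.

\smallskip\noindent\emph{Conclusion.}
Either $g(R\oplus D)=0\ne g(\emptyset)$, or $g(R)=1\ne g(\Mat)$. The reduction finds out which case holds and decides the instance by Proposition~\ref{canon}. All the steps take time polynomial in $r$. Finally, if \post{-T} held, every isomorphism problem would be in BPP, contrary to \Hyp.\qed

\pf{Theorem \ref{explicit}}
We first show that there is an agent $d$ with the following property: if $x\succ_dy$ and $y$ is a model of no $B(\succeq_i)$, then $x\succ_\Phi y$.

Otherwise every $d$ has a witness \eqref{witness} in which $y$ is maximal for no agent. We can then choose $\kappa$ normalized for each agent, with $\kappa(y)$ still positive, and run the preceding reduction. In all its queries, including those of the detectors, the worlds with zero tag have their ranks given by some $\beta_Y$ (the constant background is $\beta_\emptyset$). If $\kappa(p)(i)=0$, then $\beta_Y(p,M)(i)=0$ for all $Y$ and $M$. So all the queries are normalized, and the assumed algorithm contradicts \Hyp.

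Now let $y$ be a model of $B(\nabla(\Phi,E))$ and of no $B(\succeq_i)$. A model $x$ of $B(E)$ with $x\succ_dy$ would satisfy $x\succ_\Phi y$, so there is none. Hence $y$ is a model of $B(\nabla(\succeq_d,E))$.\qed

\pf{Theorem \ref{equiv}}
One direction is Proposition~\ref{IT}. For the other, suppose that \post{-I} fails for $N$-profiles $\Phi,\Phi'$ over $P_0$ and worlds $x,y$. Each agent compares $x$ and $y$ in the same way in both profiles. Leaving large enough gaps between ranks, we can therefore describe the profiles by rank vectors $\kappa,\kappa'$ with $\kappa(x)=\kappa'(x)$ and $\kappa(y)=\kappa'(y)$.

We use worlds $(p,M)$ without tags. For $Y\subseteq\Mat$, give $(p,M)$ the rank vector $\kappa(p)$ if $M\in Y$ and $\kappa'(p)$ otherwise. Let $g(Y)$ be the merged comparison of $(x,0)$ and $(y,0)$. By \post{-L}, $g$ is invariant under permutations of rows and columns, and $g(\emptyset)\ne g(\Mat)$.

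All agents tie $(x,0)$ with $(x,D)$ and $(y,0)$ with $(y,D)$. By \post{7} so does the group. Hence $g(Y)$ is also the comparison of $(x,D)$ and $(y,D)$, and the flip by $D$ gives $g(R\oplus D)=g(R)$. One of the two cases of Proposition~\ref{canon} therefore holds for every $r$. Every isomorphism problem reduces to $\Comp(\nabla,N)$, so \post{-T} fails by \Hyp.\qed

\pf{Corollary \ref{two}}
The two serial dictatorships clearly satisfy \post{-L} and \post{-T}. They satisfy \post{7} and \post{8} because the agent who decides a pair for a society also decides it for the part to which that agent belongs.

Conversely, let $\nabla$ be a fusion operator satisfying \post{-L} and \post{-T}. By Theorem~\ref{main} every society $N$ has a dictator $d_N$, necessarily unique. Given $\Phi,w,w'$, let $N'$ be the set of agents who are not indifferent between $w$ and $w'$. The remaining agents, if any, are collectively indifferent by \post{7}. So the worlds are tied if $N'=\emptyset$, and otherwise, by \post{8}, they compare as they do for $d_{N'}$.

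Take $N'=\{d_N,j\}$, with these two agents in disagreement. We get that $d_N$ is the dictator of $\{d_N,j\}$ for every other $j\in N$. The assignment depends only on the ordered list of states. Hence the dictator of a society of two is always the smaller agent, or always the larger. Accordingly $d_N=\min N$ for all $N$, or $d_N=\max N$ for all $N$.\qed

\pf{Theorem \ref{np}}

\noindent(i)$\Rightarrow$(ii). Let $\nabla$ satisfy \post{-P} and \post{-A}. We reduce satisfiability to $\Comp(\nabla,\{1,2\})$. Take a vocabulary of $m\ge2$ variables and three distinct worlds $w_1,w_2,w_3$. There are $13^2$ profiles $\Lambda$ of two total preorders on $\{1,2,3\}$. Let $\Theta(\Lambda)$ give the three worlds positive ranks according to $\Lambda$, and all other worlds rank $0$. Obtain $\Theta_j(\Lambda)$ by resetting the ranks of $w_j$ to $0$.

For some $(\Lambda,j)$, these two profiles give different comparisons of the two worlds $w_l$ with $l\ne j$. Otherwise, as in Step~1 of the proof of Theorem~\ref{main}, we would have a rule on three alternatives satisfying Pareto and Independence. It would have a dictator and be anonymous, which is impossible.

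Given a circuit $C$ with $m$ inputs, choose uniformly a pair $(\Lambda,j)$, two distinct worlds $w_l$ for $l\ne j$, and a world $t$. These choices determine $\Theta_j(\Lambda)$. Modify it by giving the ranks prescribed for $j$ to every further world $w$ with $C(w\oplus t)=1$. Answer yes iff the comparison of the two chosen worlds changes.

If $C$ has no solution, the answer is no. If it has a unique solution $s$, then $w_j=s\oplus t$ differs from the two chosen worlds with probability at least $1/2$. Given this, the triple is uniform and independent of $(\Lambda,j)$. So the answer is yes with probability at least $1/(6\cdot13^2)$. The Valiant--Vazirani reduction and repetition complete the argument.

\smallskip\noindent(i)$\Rightarrow$(iii). Let $\nabla$ satisfy \post{-P}, \post{-L} and \post{-N}, and let $N$ have no dictator. It suffices to construct a detector of width $m=r^2$ for every $r$. The proof of Theorem~\ref{main} provides either such a detector or a function $g$ with $g(R)\ne g(\Mat)$.

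In the second case, \post{-N} makes $g$ invariant under all bijections of $\Mat$ that fix the zero matrix. So on sets containing this matrix, such as $R$, it depends only on the cardinality. Identify $\Mat$ with $\{0,\dots,K-1\}$ and put $I_t=\{0,\dots,t-1\}$. The number $|R|$ is easy to compute, and binary search between $|R|$ and $K$ finds $t\ge1$ with $g(I_t)\ne g(I_{t+1})$. Note that $2^m\le K/2$. Reading solutions as integers, evaluate $g$ on
\[
I_t\cup\{K-1-s:C(s)=1\}\ \text{ if }t\le K/2,\qquad
I_{t+1}\setminus\{1+s:C(s)=1\}\ \text{ otherwise}.
\]
The value distinguishes circuits with no solution from circuits with exactly one.

\smallskip\noindent(ii)$\Rightarrow$(i) and (iii)$\Rightarrow$(i). With an NP oracle we can decide whether a world is maximal for an agent. We can also find the first coordinate in which two total scores of $\nabla^{\rm ref}$ differ. So if $\NP\subseteq\BPP$, both $\nabla^{\rm ref}$ and $\nabla^{\rm bel}$ satisfy \post{-T}. By the first two paragraphs of the next proof, they refute (ii) and (iii) respectively.\qed

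\pf{Proposition \ref{tableprop}}
Comparison of sums satisfies \post{7} and \post{8}, and breaking ties by $\nabla^\uparrow$ preserves both. Each of the four score operators returns the agent's own state for a society of one. So they are fusion operators and satisfy \post{-P}. Maximality and the number of classes below a world are preserved by passing to $\succeq^\rho$, for any surjection $\rho$. Hence $\nabla^\Sigma$ and $\nabla^{\rm bel}$ satisfy \post{-L} and \post{-N}.

The operators $\nabla^\Sigma$ and $\nabla^{\rm ref}$ are anonymous, hence not dictatorial. For $\nabla^0$ and $\nabla^{\rm bel}$, take two agents and at least two variables. Let either agent prefer $w$ to $w'$ while giving both score $0$. If the other gives score $1$ to $w'$ and $0$ to $w$, then $w'$ wins, so there is no dictator. If the other prefers $w'$ but gives both score $0$, the smaller agent wins, so \post{-A} fails.

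The four score operators violate \post{-I} by Arrow's theorem. The negative entries for \post{-T} follow from the implications (i)$\Rightarrow$(ii) and (i)$\Rightarrow$(iii) of Theorem~\ref{np}. The operator $\nabla^0$ has certificates of three worlds, so it violates \post{-L} by Theorem~\ref{cert}. With one variable and two agents in disagreement, $\nabla^{\rm ref}$ prefers the world $0$, whereas \post{-L} and \post{-A} would force a tie.

Renamings commute with complementation, so $\nabla^{\rm ant}$ satisfies \post{-L}. If two agents both tie distinct worlds $w$ and $w'\ne\bar w$, either world can win, according to the positions of $\bar w$ and $\overline{w'}$. Thus $\nabla^{\rm ant}$ violates \post{7} and \post{-I}. The remaining entries are immediate from the definitions.\qed

\pf{Proposition \ref{pp}}
Given circuits $C_0,C_1$ with $m$ inputs, it is PP-complete to decide whether $C_0$ has at most as many solutions as $C_1$. For $b=0,1$, order $\{0,1\}^{m+1}$ linearly as follows: first the strings $0s$ with $C_b(s)=1$, then $z^*=10^m$, then the rest, each group in lexicographic order. Call this order $L_b$.

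The worlds are the pairs $(b,z)$. Both agents order half $b$ by $L_b$. Agent $1$ puts all of half $0$ above half $1$, and agent $2$ does the opposite. Presentations of these states can be built in polynomial time.

Consider the involution that exchanges the $t$-th worlds of the two halves, for every $t$. It exchanges the two states, so it preserves $\succeq_\Phi$ by \post{-N} and \post{-A}. Hence the $t$-th worlds are tied. By \post{-P}, half $b$ is strictly ordered by $L_b$. Therefore $(0,z^*)\succeq_\Phi(1,z^*)$ iff $C_0$ has at most as many solutions as $C_1$.

For the upper bound, take the Borda score $u(\succeq,w)=|\{z:w\succeq z\}|$. The resulting operator satisfies the three postulates. Its comparison problem compares two $\#\mathrm P$ functions, and so lies in PP.\qed

\end{document}
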